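# Undoing Strong Model Collapse with Two Samples per Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong model collapse is the plateau in test error that appears once a fixed share of the training corpus is synthetic. When synthetic labels are arbitrary and unmarked, recent lower bounds indicate that no efficient learner escapes it. We show that this obstruction disappears if the corpus comes in *documents*, each holding two independent samples from the same unknown source. The synthetic sources may be arbitrary generators and may produce almost all of the data. When the real labels come from a single neuron with small noise, we list-decode its weights in time polynomial in the dimension and in the inverse share of real data. The activation and the input distribution are unknown and need only mild regularity. With one sample per document, the same task is as hard as worst-case lattice problems. For Gaussian linear regression we remove the restriction on the noise and determine the optimal scaling law in the proportionate limit. With $n$ samples in dimension $d$, documents of length $\ell\ge2$, and real and synthetic shares $p_1$ and $p_2$, the plateau is replaced by a term of order $\sigma^2(p_2/p_1)\sqrt{d/(n\ell)}$.

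## 1 Introduction

Models trained on the output of other models can lose accuracy on real data, an effect known as model collapse (Shumailov et al., 2024). Dohmatob et al. (2024) identified a strong form of it in Gaussian regression. If a share $p_2$ of the labels comes from a linear generator at squared distance $c^2$ from the truth, the test error of least squares tends to $p_2^2c^2$ as the corpus grows. The remedies they examine require knowing which samples are real.

Without that knowledge, changing the estimator appears to be of little help. For arbitrary synthetic labels, Diakonikolas et al. (2026) proved that the best possible error decays only logarithmically in the sample size. They also gave statistical query (SQ) and low-degree lower bounds indicating that efficient estimators stay on a plateau.

These results treat the corpus as a bag of isolated samples. A scraped corpus has more structure. Two answers on one page, or two records in one file, often have the same author, even when nobody knows whether that author is human. We show that this structure changes the answer.

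### 1.1 Main Contributions

We address two questions.

**(Q1)** *Can an efficient learner recover the real model from an unmarked corpus produced almost entirely by arbitrary generators?*

**(Q2)** *What is the best scaling law achievable on such a corpus?*

When real data is a minority, a generator can imitate a second real source. The learner must then return a list of candidates, from which a few verified samples select the right one.

***Result #1: Two Samples per Source Suffice.*** For a nearly noiseless single neuron, we give an algorithm whose sample size and running time are polynomial in $d$ and $1/p_1$ (Theorem 1). The real inputs may follow any unknown distribution that is stable under small translations. The synthetic data may come from arbitrarily many labellers, or from polynomially many generators that also invent their own inputs. For Gaussian linear regression, we obtain polynomial time at every noise level (Theorem 2). Under standard lattice assumptions, Theorem 1 fails for documents of length one (Proposition 1).

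***Result #2: The Scaling Law That Replaces the Plateau.*** In the limit $d/n\to\phi$ with $\phi$ small, the minimax test error against arbitrary labellers is of order
$$\sigma^2\left(\frac{\phi}{p_1}+\frac{p_2}{p_1}\sqrt{\frac{\phi}{\ell}}\right)$$
(Theorem 3). The first term is the error of an oracle that trains on the real samples alone. The second is the cost of unknown provenance. If real data is a majority, a single estimate attains this rate without any verified data.

**Approach.** The correlation between the two samples of a document is a positive semidefinite matrix, so no generator can cancel the contribution of the real source. We use this to build a deep feature map. Each layer multiplies the current features by the input and keeps the leading directions of within-document correlation. The features stay correlated with $e^{i\omega\langle w^*,x\rangle}$ while $\omega$ grows to a large polynomial. Since the features can be evaluated anywhere, a Fourier search with queries then finds $w^*$.

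### 1.2 Related Work

Positive results on model collapse typically retain earlier data (Gerstgrasser et al., 2024), keep the sources separate (Li and Zou, 2026), or take the generator to be the learner's own previous model (Amin et al., 2026). Here the generators are unknown and unrelated to the learner.

Selecting from a list with a few verified samples is the semi-verified model of Charikar et al. (2017). For isolated samples with arbitrary outliers, list-decodable regression takes time $d^{\mathrm{poly}(1/p_1)}$ (Karmalkar et al., 2019), and SQ algorithms cannot do qualitatively better (Diakonikolas et al., 2021). With adversarial batches, the known polynomial-time algorithms need batch sizes that grow as a power of $1/p_1$ (Das et al., 2022; Diakonikolas et al., 2025).

The closest work is by Jain et al. (2023), building on Kong et al. (2020). They also draw each batch from one of many sources, possibly nonlinear, and use batches of size two to reduce the dimension. They reach accuracy $\varepsilon\sigma$ from $\widetilde O(d/(p_1^2\varepsilon^4))$ such batches, which anticipates the square root in Theorem 3. With $k$ sources, however, they also need batches of size $\widetilde\Omega(\min\{\sqrt k,1/\sqrt{p_1}\})$. We need no batch larger than two. Their assumptions on inputs and noise are not comparable to ours.

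When every source is linear and the inputs are Gaussian, one sample per source suffices for polynomial-time density estimation and noiseless recovery (Diakonikolas and Kane, 2025; arXiv:2612.50967). Those results rely on the linear form of all the sources.

Several of our tools have clear precedents. Recursive compression of moment tensors is due to Liu and Li (2022) and Diakonikolas and Kane (2025). Chen et al. (2020) used Fourier transforms of residuals for mixed regression. Our Fourier search adapts Goldreich and Levin (1989), and our rounding by random contraction is in the spirit of Barak et al. (2015). The use of unusually large inputs in Lemma 8 comes from Diakonikolas et al. (2026). The lower bound in Theorem 3 uses the first-moment cancellation familiar from mixed regression (Chen et al., 2014). The main new ingredient is the feature construction of Lemma 3, which needs no moment identities.

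## 2 Theoretical Setup

### 2.1 Data Distributions

A *source* $s$ is a distribution $P_s$ on $\mathbb R^d\times\mathbb R$. Sources are drawn from an unknown law $G$, whose support may be infinite. A *document* of length $\ell$ is obtained by drawing $s\sim G$ and then $\ell$ independent samples from $P_s$. The corpus consists of independent documents, with $n$ samples in total. The learner sees which samples share a document, but never sees $s$.

One source, called *real*, has $G$-mass at least $p_1$. We put $p_2=1-p_1$. Real samples satisfy
$$x\sim\mu,\qquad y=f(\langle w^*,x\rangle)+\xi,\qquad \mathbb E\,\xi^2\le\sigma^2. \tag{1}$$
Unless stated otherwise, $\xi$ may depend on $x$. All other sources are *synthetic*, and their labels are arbitrary.

**Definition 1.** The law $\mu$ is *$\Lambda$-smooth* if $\mathrm{TV}(x,x+t)\le\Lambda\|t\|$ for $x\sim\mu$ and every $t\in\mathbb R^d$.

Any distribution convolved with $N(0,a^2I_d)$ is $(1/a)$-smooth. Every isotropic log-concave distribution is $O(d)$-smooth (Appendix E). Mixtures of $\Lambda$-smooth laws are $\Lambda$-smooth.

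**Definition 2.** Let $\mu_s$ be the input law of source $s$, and let $\bar\mu=\int\mu_s\,dG(s)$. The *effective number of input laws* is
$$k_{\rm eff}=\iint\Big(\frac{d\mu_s}{d\bar\mu}\Big)^2d\bar\mu\,dG(s),$$
with $k_{\rm eff}=\infty$ if these densities do not exist almost surely.

If all sources share their input law, then $k_{\rm eff}=1$, however many sources there are. If they use $k$ arbitrary input laws with weights $\pi_j$, then $k_{\rm eff}\le k$, because $\pi_j\,d\mu_j/d\bar\mu\le1$.

**Definition 3.** In the *Gaussian setting*, every source has inputs $N(0,I_d)$, the activation $f$ is the identity, and $\xi\sim N(0,\sigma^2)$ is independent of $x$.

After whitening by a known covariance, this is the model of Dohmatob et al. (2024), with the samples grouped into documents and the linear generator replaced by arbitrary labellers. Least squares ignores the grouping, so it keeps its plateau.

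### 2.2 Learners and Performance Measure

A learner returns a list $\mathcal L\subset\mathbb R^d$. In the Gaussian setting, the test error of its best candidate is
$$E_{test}(\mathcal L)=\min_{w\in\mathcal L}\|w-w^*\|^2 .$$
A *verified sample* is an additional independent sample known to be real. Running times count real arithmetic operations, with elementary functions, random sampling and symmetric eigendecompositions available as primitives. Learners know the numerical parameters in each theorem, but not $G$, $f$ or $w^*$. Outside the Gaussian setting they do not know $\mu$.

## 3 Recovering the Real Model in Polynomial Time

### 3.1 General Input Distributions

The following is our main result. All proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $L_0$ with the following property. Let $\ell\ge2$ and $\delta\in(0,1/2)$. Let $\mu$ be $\Lambda$-smooth, and let $L\ge L_0$ be an integer such that*
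$$d,\quad 1/p_1,\quad \Lambda,\quad k_{\rm eff},\quad \mathbb E_\mu\|x\|^2\ \le\ L .$$

*(a) Suppose that $\|w^*\|\le1$, $\sigma\le L^{-35}$, $f(0)=0$, and $L^{-1}|t-t'|\le|f(t)-f(t')|\le L|t-t'|$ for all $t,t'$. An algorithm using $\mathrm{poly}(L,\log(1/\delta))$ documents and time returns a list that, with probability at least $1-\delta$, contains a vector within $L^{-4}$ of $w^*$. If $f$ is the identity, $O(\log(L/\delta))$ verified samples then select a single vector within $1/L$ of $w^*$, except with probability $\delta$.*

*(b) Suppose that $f$ is the identity, all sources have input law $\mu$, and $\|w^*\|\le R$. Let $0<\varepsilon<R$ with $\varepsilon\ge L^{35}\sigma$. An algorithm using $\mathrm{poly}(L,\log(R/\varepsilon),\log(1/\delta))$ documents and time returns at most $8/p_1$ vectors. With probability at least $1-\delta$, one of them is within $\varepsilon$ of $w^*$.*

The degrees of these polynomials are absolute constants. The real share may therefore be as small as $1/\mathrm{poly}(d)$. For noiseless real labels, $L$ can be taken arbitrarily large, so the error in (a) decays as a power of the corpus size. In (b) it decays faster than any power.

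**Proving Theorem 1.** Let $Z$ and $Z'$ be the values of one square-integrable vector function at the first two samples of a document. Writing $\dagger$ for the conjugate transpose, conditional independence gives
$$\mathbb E[ZZ'^{\dagger}]=\int\mathbb E_s[Z]\,\mathbb E_s[Z]^\dagger\,dG(s)\ \succeq\ p_1\,\mathbb E_{\rm real}[Z]\,\mathbb E_{\rm real}[Z]^\dagger. \tag{2}$$
If this matrix has bounded trace, its leading eigenspace nearly contains the real mean. Applied to linear features, this confines $w^*$ to a subspace of dimension about $1/p_1$, which is too large to search.

We apply (2) repeatedly to nonlinear features. Suppose a function $g$ is correlated with $e^{i\omega\langle w^*,x\rangle}$. Multiplying $g$ by a suitable affine function advances the frequency by $h$ and loses only $O(h^2)$ in correlation. On real data, the new target is essentially a function of the label, so (2) lets us compress the enlarged feature set without losing it. Reaching frequency $\Omega$ takes $\Omega/h$ steps, and the total loss is small when $h$ is small. At high frequency, the target oscillates within neighborhoods so small that the shape of $\mu$ no longer matters.

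**One Sample Is Not Enough.** The following contrast is a direct consequence of the hardness of continuous LWE (Bruna et al., 2021).

**Proposition 1.** *Fix $k\ge1$. Consider the Gaussian setting with $\ell=1$, $p_1=1/(2d)$, $\|w^*\|=\sqrt d$ and $\sigma=d^{-k}$. Suppose a polynomial-time algorithm always succeeds with probability at least $2/3$ in returning a list that contains a vector within $1/10$ of $w^*$. Then worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time.*

### 3.2 Gaussian Inputs at Any Noise Level

In the Gaussian setting, we can go below the noise level while keeping polynomial dependence on $1/p_1$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider the Gaussian setting with $\ell\ge2$, $\|w^*\|\le R$ and $0<\sigma\le R$. For $\delta\in(0,1/2)$, an algorithm using $\mathrm{poly}(d,1/p_1,\log(R/\sigma),\log(1/\delta))$ documents and time returns a list $\mathcal L$ of size at most $(2/p_1)^{C_\varepsilon}\log(2/\delta)$ such that*
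$$E_{test}(\mathcal L)\le\varepsilon^2\sigma^2$$
*with probability at least $1-\delta$. Moreover, $O_\varepsilon(\log(1/(p_1\delta)))$ verified samples then select a single vector within $4\varepsilon\sigma$ of $w^*$, except with probability $\delta$. The constant $C_\varepsilon$ and the polynomial depend only on $\varepsilon$.*

The amount of verified data is independent of the dimension and logarithmic in $1/p_1$. Training on verified data alone would require order $d$ samples.

## 4 Can the Scaling Law Be Restored?

We now work in the proportionate limit used by Dohmatob et al. (2024):
$$d,n\to\infty,\qquad d/n\to\phi>0,\qquad p_1,\ \ell,\ \sigma,\ R\ \text{ fixed}. \tag{3}$$
Let $J=\lfloor1/p_1\rfloor$. Shorter lists cannot suffice, since $J$ distant linear sources can each have mass at least $p_1$. Note that $J=1$ when $p_1>1/2$.

**Theorem 3.** *Consider the Gaussian setting in the limit (3), with $\ell\ge2$, $p_1\in(0,1)$, $\|w^*\|\le R$ and $0<\sigma\le R$. Suppose that*
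$$\mathcal R:=\frac{\phi}{p_1}+\frac{p_2}{p_1}\sqrt{\frac\phi\ell}\ \le\ \frac{\sigma^2}{R^2}.$$
*There are absolute constants $C,c>0$ for which the following hold.*

*(a) An algorithm that uses no verified samples and runs in time polynomial in $d$ returns at most $J$ vectors with $E_{test}\le C\sigma^2\mathcal R$. Its success probability tends to one, uniformly in $w^*$ and $G$.*

*(b) Suppose also that $p_1\ge1/2$ or $\phi\ell\le p_1^2$. For every estimator returning at most $J$ vectors and all large $d$, there is an instance on which $E_{test}\ge c\sigma^2\mathcal R$ with probability at least $1/2$. This holds with a single linear generator, and even if the estimator receives $o(d)$ verified samples.*

**Example: A Small Synthetic Share.** For small $p_2$ and $\phi$, the worst-case test errors against arbitrary labellers compare as follows, up to constants.

| Corpus and learner | Test error | Reference |
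|---|---|---|
| $\ell=1$, efficient SQ algorithms | at least $\sigma^2p_2^2$ | Diakonikolas et al. (2026) |
| $\ell=1$, unlimited computation | $\sigma^2\big(\phi+p_2^2/\log(e+p_2^2/\phi)\big)$ | Diakonikolas et al. (2026) |
| $\ell\ge2$, efficient or unlimited | $\sigma^2\big(\phi+p_2\sqrt{\phi/\ell}\big)$ | Theorem 3 |

**The Plateau Disappears, but the Exponent Is Halved.** For fixed $\ell\ge2$ and any fixed $p_2\in(0,1)$, the minimax error is of order $\sqrt\phi$ as $\phi\to0$. On clean data it is of order $\phi$. The exponent is the same whether the synthetic share is 1% or 99%.

**Long Documents Replace Provenance Labels.** Once $\ell\ge p_2^2/\phi$, we have $\mathcal R\le2\phi/p_1$. The learner then matches, up to a constant, an oracle that knows which samples are real. The required length does not grow with $d$.

## 5 Discussion

In these models, the inevitability of collapse depends on how the corpus is stored. Shuffling it into isolated samples discards the information that makes efficient recovery possible. Keeping document boundaries suffices, without a detector, a watermark, or a model of the generators.

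The results have limitations. They use independence of the samples within a document, given its source. The exponents in Theorems 1 and 2 are far too large for practical use, and we report no experiments. Theorem 1 requires small noise. In Theorem 3, the limit $d\to\infty$ is taken first, and the dimension-independent costs of its final search grow at least exponentially as $p_1$ or $\phi$ decreases. It remains open to reach accuracy $O(\sigma)$ in polynomial time for general log-concave inputs, and to treat real models with many neurons.

# Appendix

The first two samples of a document are $(x,y)$ and $(x',y')$. Matrix norms are operator norms unless marked otherwise. The letters $C,c$ denote absolute constants that may change from line to line. Every estimate uses fresh documents, and we condition on everything computed earlier.

## A Two Consequences of Pairing

**Lemma 1 (Compression).** *Let $K$ be real and positive semidefinite with $\operatorname{tr}K\le1$. Let $\widehat K$ be symmetric with $\|\widehat K-K\|\le1/r$. Let the orthonormal columns of $U$ be the top $r$ eigenvectors of $\widehat K$, or all of them if there are fewer. Put $P^\perp=I-UU^\top$. If $K\succeq\beta BB^\top$, then $\|P^\perp B\|^2\le3/(\beta r)$.*

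*Proof.* We may assume $P^\perp\neq0$. The trace bound gives $\lambda_{r+1}(K)\le1/r$, so Weyl's inequality gives $\lambda_{r+1}(\widehat K)\le2/r$. Hence $\beta P^\perp BB^\top P^\perp\preceq P^\perp KP^\perp\preceq(3/r)I$. ∎

We estimate matrices by symmetrized empirical averages. An average of $m$ independent copies of $M$ has mean squared Frobenius error at most $\mathbb E\|M\|_F^2/m$. Thus, when this second moment is polynomially bounded, polynomially many documents give any inverse-polynomial accuracy and failure probability.

**Lemma 2 (Pruning).** *Suppose all sources have input law $\mu$, and $|\mathbb E_\mu e^{i\omega\langle v,x\rangle}|\le\theta/4$ whenever $\|v\|\ge\Delta$. Let a finite set $\mathcal A$ contain a point $a_0$ with*
$$p_1\big|\mathbb E_{\rm real}\,e^{i\omega(y-\langle a_0,x\rangle)}\big|^2\ge\theta .$$
*Using $O(\theta^{-2}\log(2|\mathcal A|/\delta))$ documents, one can efficiently find, with probability at least $1-\delta$, at most $4/\theta$ points of $\mathcal A$, one of which is within $\Delta$ of $a_0$.*

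*Proof.* Put $q_s(x)=\mathbb E_s[e^{i\omega y}\mid x]$ and $e_a(x)=e^{i\omega\langle a,x\rangle}$. By (2),
$$S(a):=\mathbb E\cos\big(\omega(y-y'-\langle a,x-x'\rangle)\big)=\int|\langle q_s,e_a\rangle_{L^2(\mu)}|^2\,dG(s),$$
and $S(a_0)\ge\theta$. By Hoeffding's inequality, we can estimate every $S(a)$ within $\theta/4$. Keep the points whose estimate is at least $3\theta/4$. These include $a_0$, and all of them satisfy $S\ge\theta/2$.

Return a maximal $\Delta$-separated subset $a_1,\dots,a_k$ of the kept points. The Gram matrix of the $e_{a_j}$ has norm at most $1+k\theta/4$, and $\|q_s\|\le1$. Therefore $k\theta/2\le\sum_jS(a_j)\le1+k\theta/4$, which gives $k\le4/\theta$. ∎

## B Proof of Theorem 1

Assume the hypotheses of part (a), and write $u=w^*$ and $e_\omega(x)=e^{i\omega\langle u,x\rangle}$. Set
$$\tau=L^{-3},\quad h=L^{-13},\quad T=L^{22},\quad \Omega=Th=L^9,\quad \eta=L^{-23},\quad r=3L^{120}.$$
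Let $\widetilde\mu=\mu*N(0,\tau^2I)$ and $\nu=\bar\mu+\bar\mu*N(0,\tau^2I)$. The measure $\nu$ has mass two, and its integrals can be estimated from corpus inputs and perturbed copies of them. Since $p_1\mu\le\bar\mu$ and $\mu$ is $\Lambda$-smooth,
$$\mu+\widetilde\mu\le L\nu,\qquad \mathrm{TV}(\mu,\widetilde\mu)\le\Lambda\tau\sqrt d\le L^{-3/2}. \tag{4}$$

Clip each label to $[-L^{36},L^{36}]$ and round it to the nearest multiple of $L^{-35}$. The resulting label $Y$ takes at most $L^{72}$ values. For the real source, $\mathbb Ey^2\le4L^3$, so clipping has probability at most $4L^{-69}$. The activation $f$ is a bijection of $\mathbb R$, and without clipping
$$|f^{-1}(Y)-\langle u,x\rangle|\le L(|\xi|+L^{-35}).$$
It follows that $\mathbb E_{\rm real}\min\{1,|f^{-1}(Y)-\langle u,x\rangle|^2\}\le L^{-66}$. For $0\le\omega\le\Omega$ we have $|e^{i\omega t}-1|\le\Omega\min\{1,|t|\}$, and hence
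$$\Big(\mathbb E_{\rm real}\big|e^{i\omega f^{-1}(Y)}-e_\omega(x)\big|^2\Big)^{1/2}\le L^{-24}. \tag{5}$$

### B.1 Building High-Frequency Features

**Lemma 3.** *In $\mathrm{poly}(L)$ time one can construct a map $F:\mathbb R^d\to\mathbb R^{r'}$, with $r'\le r$ and $\|F(x)\|\le r^2$ everywhere, that can be evaluated in $\mathrm{poly}(L)$ time. With probability at least $1/2$,*
$$\int FF^\top d\nu\preceq I\qquad\text{and}\qquad \|\mathbb E_\mu[Fe_\Omega]\|\ge\tfrac12 .$$

*Proof.* Start from $F_0(x)=\mathbf 1\{\|x\|\le L\}/\sqrt2$. Obtain $F_{t+1}$ from $F_t$ in four steps.

1. **Expand.** Put $\Phi(x)=F_t(x)\otimes(1,x)$.
2. **Whiten.** Form an empirical estimate $\widehat A\succeq0$ of $A=\int\Phi\Phi^\top d\nu$ with error at most $\eta$. Put $\Psi=(\widehat A+\eta I)^{-1/2}\Phi$.
3. **Compress.** Estimate $K=L^{-1}\mathbb E[\mathbf 1\{Y=Y'\}\Psi(x)\Psi(x')^\top]$ with error at most $1/r$, and take $U$ as in Lemma 1.
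4. **Truncate.** Put $F_{t+1}=U^\top\Psi\cdot\mathbf 1\{\|U^\top\Psi\|\le r^2\}$.

The output is $F=F_T$. The construction uses neither $u$ nor $f$.

All these functions vanish when $\|x\|>L$. Thus $\|\Phi\|\le2Lr^2$ and $\|\Psi\|\le2Lr^2/\sqrt\eta$ everywhere. Polynomially many documents therefore make all $2T$ estimates accurate with probability at least $1/2$. We work on this event. Then
$$A\preceq\widehat A+\eta I\preceq A+2\eta I, \tag{6}$$
so $\int\Psi\Psi^\top d\nu\preceq I$ and $\int F_tF_t^\top d\nu\preceq I$ at every step.

Let $m_t=\|\mathbb E_\mu[F_te_{th}]\|$. Markov's inequality gives $m_0\ge(1-1/L)/\sqrt2\ge0.7$. We claim that
$$m_{t+1}\ge(1-3\eta)m_t-4\eta. \tag{7}$$
Since $T\eta=1/L$, this implies $m_T\ge0.7(1-3/L)-4/L\ge1/2$. To prove (7), put $\omega=(t+1)h$ and $b=\mathbb E_\mu[\Psi e_\omega]$.

*Expansion and whitening.* Choose a complex unit vector $a$ such that $g=a^\top F_t$ satisfies $\mathbb E_\mu[ge_{th}]=m_t$. Then $\int|g|^2d\nu\le1$, and (4) gives $\mathbb E_\mu|g|\le\sqrt L$. Define
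$$g_+(x)=g(x)\,(1-ih\langle u,x\rangle)=a_+^\top\Phi(x),\qquad a_+=a\otimes(1,-ihu).$$
For real $\vartheta$ we have $|(1-i\vartheta)e^{i\vartheta}-1|\le\vartheta^2/2$. On the support of $g$ we have $|h\langle u,x\rangle|\le hL$. Hence
$$|\mathbb E_\mu[g_+e_\omega]|\ge m_t-h^2L^3=m_t-\eta,\qquad \int|g_+|^2d\nu\le1+h^2L^2\le1+\eta .$$
In the features $\Psi$, the function $g_+$ has coefficient vector $(\widehat A+\eta I)^{1/2}a_+$. By (6) and $\|a_+\|^2\le2$, this vector has squared norm at most $1+5\eta$. Cauchy–Schwarz gives
$$\|b\|\ge\frac{m_t-\eta}{\sqrt{1+5\eta}}\ge(1-3\eta)m_t-\eta. \tag{8}$$

*Compression.* For each label value $j$, put $b_{s,j}=\mathbb E_s[\mathbf 1\{Y=j\}\Psi(x)]$. Conditional independence gives
$$K=L^{-1}\int\sum_jb_{s,j}b_{s,j}^\top\,dG(s).$$
Because $\int\Psi\Psi^\top d\bar\mu\preceq I$, every $q\in L^2(\bar\mu)$ satisfies $\|\int q\Psi\,d\bar\mu\|^2\le\int q^2d\bar\mu$. Therefore
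$$\sum_j\|b_{s,j}\|^2\le\int\Big(\frac{d\mu_s}{d\bar\mu}\Big)^2\sum_jP_s(Y=j\mid x)^2\,d\bar\mu\le\int\Big(\frac{d\mu_s}{d\bar\mu}\Big)^2d\bar\mu ,$$
and $\operatorname{tr}K\le k_{\rm eff}/L\le1$.

Let $B$ have columns $b_{{\rm real},j}$. Then $K\succeq L^{-2}BB^\top$, so Lemma 1 gives $\|P^\perp B\|^2\le3L^2/r$. Let $\chi$ be the vector with entries $e^{i\omega f^{-1}(j)}$. Since $\|\chi\|^2\le L^{72}$, we obtain $\|P^\perp B\chi\|\le\eta$.

Also $B\chi=\mathbb E_{\rm real}[\Psi e^{i\omega f^{-1}(Y)}]$, and $\mathbb E_\mu\Psi\Psi^\top\preceq LI$ by (4). Thus (5) gives $\|b-B\chi\|\le\sqrt L\,L^{-24}\le\eta$. We conclude that
$$\|U^\top b\|\ge\|b\|-\|P^\perp b\|\ge\|b\|-2\eta. \tag{9}$$

*Truncation.* We have
$$\|\mathbb E_\mu[F_{t+1}e_\omega]-U^\top b\|\le\frac{\mathbb E_\mu\|U^\top\Psi\|^2}{r^2}\le\frac Lr\le\eta .$$
Together with (8) and (9), this proves (7). ∎

### B.2 Locating a Frequency with Queries

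**Lemma 4.** *Let $H:\mathbb R^d\to[-1,1]$ satisfy $|\mathbb E[H(g)e^{-i\langle v,g\rangle}]|\ge\alpha>0$, where $g\sim N(0,I_d)$. Put $\rho=\sqrt d+\sqrt{\log(2/\alpha)}$, and let $V\ge\max\{\|v\|,20\rho\}$. Given $\alpha$, $V$ and query access to $H$, an algorithm running in time $\mathrm{poly}(V/\alpha)$ returns $\widehat v$ such that $\|\widehat v-v\|\le20\rho\sqrt d$ with probability at least $(\alpha/V)^C$.*

*Proof.* Let $\gamma$ be the standard Gaussian density and $\psi=H\sqrt\gamma$. Define the measure $M(dz)=|\widehat\psi(z)|^2dz$, using the unitary Fourier transform. Its mass is at most one, and
$$\int e^{i\langle t,z\rangle}M(dz)=\int\psi(x+t)\psi(x)\,dx=e^{-\|t\|^2/8}\,\mathbb E[H(g+t/2)H(g-t/2)]. \tag{10}$$
The squared modulus of the Fourier transform of $e^{i\langle v,\cdot\rangle}\sqrt\gamma$ is the density of $N(v,I/4)$. By Gaussian concentration, this law gives mass at most $\alpha^2/4$ to the complement of the ball $\mathsf B(v,\rho)$. Plancherel's identity and Cauchy–Schwarz, applied on the ball and its complement, give $\alpha\le M(\mathsf B(v,\rho))^{1/2}+\alpha/2$. Thus $M(\mathsf B(v,\rho))\ge\alpha^2/4$.

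*Isolating the ball.* Let $k=\lceil\log_{3/2}(8V/\alpha^2)\rceil$. Independently draw $t_1,\dots,t_k\sim N(0,I/(16\rho^2))$ and uniform angles $\theta_1,\dots,\theta_k$. Put
$$W(z)=\prod_{j=1}^k\frac{1+\cos(\langle t_j,z\rangle-\theta_j)}2 .$$
With probability $(4\pi)^{-k}$, every $\theta_j$ is within $1/4$ of $\langle t_j,v\rangle$ modulo $2\pi$. Condition on this event. The $t_j$ keep their law, and the angular errors are uniform on $[-1/4,1/4]$, independently of each other and of the $t_j$. Hence
$$\mathbb EW(z)=\Big(\frac{1+4\sin(1/4)\,e^{-\|z-v\|^2/(32\rho^2)}}2\Big)^k .$$
This is at least $0.9^k$ on $\mathsf B(v,\rho)$ and at most $0.6^k$ outside $\mathsf B(v,8\rho)$.

Let $M_{\rm in}$ and $M_{\rm out}$ be the integrals of $W\,dM$ over $\mathsf B(v,8\rho)$ and its complement. Then $X=M_{\rm in}-VM_{\rm out}$ satisfies $X\le1$ and
$$\mathbb EX\ge0.9^k\alpha^2/4-0.6^kV\ge0.9^k\alpha^2/8=:2\beta .$$
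So $X\ge\beta$ with conditional probability at least $\beta$. In that case $M_{\rm in}\ge\beta$ and $M_{\rm out}\le M_{\rm in}/V$.

*Reading the coordinates.* For $l=1,\dots,d$, let $I_l=\int e^{iz_l/V}W(z)\,M(dz)$. On the event just described,
$$|I_l-M_{\rm in}e^{iv_l/V}|\le M_{\rm in}(8\rho+1)/V .$$
We can write $W(z)=\mathbb E_\epsilon\exp\big(i\sum_j\epsilon_j(\langle t_j,z\rangle-\theta_j)\big)$, where the independent $\epsilon_j$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By (10), $I_l$ is therefore the mean of a variable of modulus at most one that can be sampled with two queries.

Estimate all the $I_l$ within $\beta/V$, with success probability at least $1/2$. Then
$$|\widehat I_l/M_{\rm in}-e^{iv_l/V}|\le10\rho/V\le1/2 .$$
Since $|v_l/V|\le1$, the principal argument satisfies $|V\arg\widehat I_l-v_l|\le20\rho$. Return $\widehat v_l=V\arg\widehat I_l$. Finally, $d\le V^2$, and both $\beta$ and $(4\pi)^{-k}$ are at least $(\alpha/V)^C$. ∎

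### B.3 Proof of Part (a)

Take $F$ from Lemma 3 and assume that its conclusions hold. For a complex unit vector $a$, Cauchy–Schwarz and (4) give
$$\Big|\int a^\top Fe_\Omega\,d(\mu-\widetilde\mu)\Big|^2\le2\,\mathrm{TV}(\mu,\widetilde\mu)\int|a^\top F|^2d(\mu+\widetilde\mu)\le2L^{-1/2}\le\frac1{16}.$$
Thus $\|\mathbb E_{\widetilde\mu}[Fe_\Omega]\|\ge1/4$. Some coordinate $F^{(j)}$ then satisfies $|\mathbb E_{\widetilde\mu}[F^{(j)}e_\Omega]|\ge1/(4r)$.

Put $v=\Omega\tau u=L^6u$, $\alpha=1/(8r^3)$, and $H_{x_0}(g)=F^{(j)}(x_0+\tau g)/r^2$. Since $H_{x_0}$ is real, the quantity
$$|\mathbb E_g[H_{x_0}(g)e^{-i\langle v,g\rangle}]|\in[0,1]$$
has mean at least $2\alpha$ under $x_0\sim\mu$. It is therefore at least $\alpha$ with $\mu$-probability at least $\alpha$, and with $\bar\mu$-probability at least $\alpha/L$.

One *run* builds $F$, guesses $j$, draws $x_0$ from a fresh document, applies Lemma 4 with $V=L^6$, and returns $\widehat v/L^6$. For large $L_0$ we have $\rho\le2\sqrt L$ in that lemma. So, with probability at least $L^{-C}$, the run has error at most $40L^{-5}\le L^{-4}$. Collecting $\lceil L^C\log(2/\delta)\rceil$ independent runs gives the list.

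For the selection claim, let $f$ be the identity. Say that a verified sample *fits* $a$ if $|y-\langle a,x\rangle|\le L^{-3}$. If $\|a-w^*\|\le L^{-4}$, Markov's inequality shows that a sample fits with probability at least $1-2L^{-1/2}$.

Smoothness implies that every unit projection of $x$ has a $\Lambda$-Lipschitz distribution function. If $\|a-w^*\|\ge1/L$, a sample therefore fits with probability at most
$$\mathbb P(|\xi|>L^{-3})+\mathbb P(|\langle a-w^*,x\rangle|\le2L^{-3})\le5/L .$$
Choose the candidate with the most fits. Hoeffding's inequality and a union bound over the list finish the proof. ∎

### B.4 Proof of Part (b)

We maintain a list of at most $8/p_1$ points, one of which is within a radius $\rho$ of $w^*$. Start with $\{0\}$ and $\rho=R$. While $\rho>\varepsilon$, we halve $\rho$ as follows.

For each $a$ in the list, replace every label by $(y-\langle a,x\rangle)/\rho$ and apply part (a). For the good $a$, the real parameter $(w^*-a)/\rho$ has norm at most one, and the noise level is $\sigma/\rho\le L^{-35}$. Undoing the change of variables gives polynomially many candidates, including some $a_0$ with $\|a_0-w^*\|\le\rho L^{-4}$.

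Translation by $\pi v/\|v\|^2$ changes the sign of $e^{i\langle v,x\rangle}$. Smoothness therefore gives $|\mathbb E_\mu e^{i\langle v,x\rangle}|\le\pi\Lambda/\|v\|$. Take
$$\omega=101L^2/\rho,\qquad \Delta=\rho/4,\qquad \theta=p_1/2 .$$
Then $\pi\Lambda/(\omega\Delta)\le\theta/4$, and
$$|\mathbb E_{\rm real}\,e^{i\omega(y-\langle a_0,x\rangle)}|\ge1-\omega(\sigma+\rho L^{-7/2})\ge3/4 .$$
Lemma 2 returns at most $8/p_1$ points, one of which is within $\rho/4+\rho L^{-4}\le\rho/2$ of $w^*$. There are $\lceil\log_2(R/\varepsilon)\rceil$ rounds, and we divide the failure probability among them. ∎

## C Proof of Theorem 2

**Lemma 5 (Rounding).** *Let $A>0$ and $b=e^{2A}$. Let $W\in(\mathbb R^d)^{\otimes T}$ and $v\in\mathbb R^d$ have unit Euclidean norm, with $\langle W,v^{\otimes T}\rangle^2\ge e^{-AT}$. Choose a slot $j$ uniformly, and contract the other slots of $W$ with independent standard Gaussian vectors to obtain $q\in\mathbb R^d$. Then*
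$$\mathbb P\big((1+2b)\langle q,v\rangle^2>\|q\|^2\big)\ge\frac{81^{-T}e^{-bT}}{16T}.$$

*Proof.* For $S\subseteq[T]$, project the slots in $S$ onto $v^\perp$ and the other slots onto $v$. Let $a_S$ be the squared norm of the resulting component of $W$. Then $\sum_Sa_S=1$ and $a_\emptyset\ge e^{-AT}$.

Under the distribution $\pi(S)\propto a_Sb^{-|S|}$, we have $\mathbb E_\pi b^{|S|}\le e^{AT}$. Jensen's inequality gives $\mathbb E_\pi|S|\le T/2$. Fix a slot $j$ with $\pi(j\in S)\le1/2$.

Let $Q$ be the law under which the contracting vectors are independent $N(\sqrt{b-1}\,v,I)$. Their second moment is $b$ along $v$ and $1$ on $v^\perp$. Writing $q_\perp$ for the part of $q$ orthogonal to $v$, we get
$$\mathbb E_Q\langle q,v\rangle^2=\sum_{S\not\ni j}a_Sb^{T-1-|S|}>0,\qquad \mathbb E_Q\|q_\perp\|^2=\sum_{S\ni j}a_Sb^{T-|S|}\le b\,\mathbb E_Q\langle q,v\rangle^2 .$$
Let $\mathcal E=\{\|q_\perp\|^2<2b\langle q,v\rangle^2\}$. The last inequality implies $\mathbb E_Q[\langle q,v\rangle^2\mathbf 1_{\mathcal E}]\ge\frac12\mathbb E_Q\langle q,v\rangle^2$.

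Since $\langle q,v\rangle$ is a polynomial of degree less than $T$ in Gaussian variables, hypercontractivity gives $\mathbb E_Q\langle q,v\rangle^4\le9^T(\mathbb E_Q\langle q,v\rangle^2)^2$. By Cauchy–Schwarz, $Q(\mathcal E)\ge9^{-T}/4$. The density of $Q$ with respect to the standard Gaussian law has second moment at most $e^{bT}$. A second application of Cauchy–Schwarz gives $\mathbb P(\mathcal E\mid j)\ge Q(\mathcal E)^2e^{-bT}$. The slot $j$ is chosen with probability $1/T$. ∎

**Lemma 6 (Descent).** *In the Gaussian setting, suppose $\|a-w^*\|\le\rho$ and $\rho\ge\varepsilon\sigma$. There are $c_\varepsilon,C_\varepsilon>0$ and an algorithm using $\mathrm{poly}_\varepsilon(d,1/p_1)$ documents and time that returns $a'$ with*
$$\mathbb P\big(\|a'-w^*\|\le(1-c_\varepsilon)\rho\big)\ge(p_1/2)^{C_\varepsilon}.$$

*Proof.* By recentering and rescaling the labels, assume $a=0$, $\rho=1$ and $\sigma\le1/\varepsilon$. Write $u=w^*$. Suppose first that $\|u\|\ge1/2$, and put $v=u/\|u\|$.

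Let $T=\lceil\log(4/p_1)\rceil$. For each sample, draw independent $g_1,\dots,g_T\sim N(0,I)$ with average $\bar g$, and set $x_j=g_j-\bar g+x/\sqrt T$. Under every source, the $x_j$ are independent standard Gaussian vectors with sum $\sqrt T\,x$. The entries of $X_j=x_1\otimes\dots\otimes x_j$ are thus orthonormal, and Bessel's inequality gives $\|\mathbb E_s[e^{i\sqrt Ty}X_j]\|\le1$. For the real source,
$$\mathbb E_{\rm real}[e^{i\sqrt Ty}X_j]=e^{-T(\sigma^2+\|u\|^2)/2}(iu)^{\otimes j}. \tag{11}$$

Put $\beta=p_14^{-T}e^{-T(1+\varepsilon^{-2})}$ and $r=\lceil6T/\beta\rceil$. We construct matrices $U_j$ with at most $r$ orthonormal columns in $(\mathbb R^d)^{\otimes j}$, starting from $U_0=1$. Given $U_{j-1}$, let
$$\Psi=(U_{j-1}^\top X_{j-1})\otimes x_j,\qquad K=\mathbb E\big[\cos(\sqrt T(y-y'))\,\Psi\Psi'^\top\big].$$
Taking real parts in (2) and using (11), we find that $\operatorname{tr}K\le1$ and $K\succeq\beta zz^\top$, where $z=(U_{j-1}^\top v^{\otimes(j-1)})\otimes v$.

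Since $\mathbb E\|\Psi\Psi'^\top\|_F^2\le(rd)^2$, polynomially many documents estimate all $T$ matrices within $1/r$, with probability at least $1/2$. Take $U$ from Lemma 1 and set $U_j=(U_{j-1}\otimes I)U$. Then
$$\|U_j^\top v^{\otimes j}\|^2\ge\|U_{j-1}^\top v^{\otimes(j-1)}\|^2-\frac3{\beta r}.$$
Hence $\|U_T^\top v^{\otimes T}\|^2\ge1/2$. We store only the small matrices $U$, which suffice to apply $U_j^\top$ to any product of vectors in polynomial time.

With probability at least $1/r$, a random column $W$ of $U_T$ satisfies $\langle W,v^{\otimes T}\rangle^2\ge1/(2r)\ge e^{-AT}$, where $A$ depends only on $\varepsilon$. Let $\kappa=(1+2e^{2A})^{-1/2}$. Lemma 5 and a random sign then give a unit vector $\widehat v$ with $\langle\widehat v,v\rangle\ge\kappa$, with overall probability $e^{-O_\varepsilon(T)}$. In that case
$$\|u-\kappa\widehat v/2\|^2\le1-\kappa^2/2+\kappa^2/4=1-\kappa^2/4 .$$
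Return $\kappa\widehat v/2$ or $0$ with equal probability, and return $0$ if the contraction vanishes. The output $0$ covers the remaining case $\|u\|<1/2$. ∎

*Proof of Theorem 2.* Composing $O_\varepsilon(1)$ descent steps shrinks the radius by any factor up to $20/\varepsilon$, provided the target radius is at least $\varepsilon\sigma$. The composition succeeds with probability $(p_1/2)^{O_\varepsilon(1)}$, and independent repetitions turn it into a list that succeeds with high probability.

Start with $\{0\}$ and $\rho=R$. While $\rho\ge20\sigma$, apply this procedure to every point of the current list, obtaining a candidate $a_0$ within $\rho/20$ of $w^*$. With $T=\lceil\log(4/p_1)\rceil$, apply Lemma 2 with
$$\omega=10\sqrt T/\rho,\qquad\Delta=\rho/4,\qquad\theta=4e^{-3T/2}.$$
Its hypotheses hold because $e^{-\omega^2\Delta^2/2}\le e^{-3T}\le\theta/4$ and
$$p_1e^{-\omega^2(\sigma^2+\|a_0-w^*\|^2)}\ge p_1e^{-T/2}\ge\theta .$$
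This leaves $O(p_1^{-3/2})$ points, one of them within $\rho/2$ of $w^*$, and we halve $\rho$. Once $\rho<20\sigma$, descend to radius $\varepsilon\sigma$ without pruning. Allot failure probability $\delta/2$ to this last stage and divide the rest among the earlier rounds. This gives the stated list.

For selection, use $m\ge C\varepsilon^{-2}\log(2|\mathcal L|/\delta)$ verified samples, and write $D_a=\|a-w^*\|$. The empirical squared loss of $a$, minus that of $w^*$, is the average of $\langle a-w^*,x\rangle^2-2\xi\langle a-w^*,x\rangle$. By Bernstein's inequality, with probability at least $1-\delta$ this average is within $D_a^2/2+\varepsilon\sigma D_a$ of $D_a^2$ for every $a\in\mathcal L$. The empirical minimizer therefore satisfies $D_a^2/2-\varepsilon\sigma D_a\le\frac52\varepsilon^2\sigma^2$, so $D_a\le4\varepsilon\sigma$. ∎

## D Proof of Theorem 3

Here "with high probability" means with probability tending to one in the limit (3), uniformly over instances. Each of the next two lemmas uses a quarter of the documents.

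### D.1 Upper Bound

**Lemma 7.** *Given $a$ and $\rho$, one can compute in polynomial time a subspace $S$ of dimension at most $3+1/\phi$. If $\|w^*-a\|^2+\sigma^2\le\rho^2$, then $\operatorname{dist}(w^*,S)^2\le C\rho^2\mathcal R$ with high probability.*

*Proof.* For each sample put $z=x\sin((y-\langle a,x\rangle)/\rho)$. Under every source, $z$ has sub-Gaussian norm at most $C$ and its mean has norm at most one. By Gaussian integration by parts, the real mean is
$$m^*=\kappa(w^*-a),\qquad \kappa=\rho^{-1}\exp\Big(-\frac{\|w^*-a\|^2+\sigma^2}{2\rho^2}\Big)\ge\frac1{2\rho}.$$

There are $N\sim n/(4\ell)$ documents. In each, average $z$ over two disjoint groups of $\lfloor\ell/2\rfloor$ samples. Collect these averages as the rows of $Z,Z'\in\mathbb R^{N\times d}$. Condition on the sources, and write $Z=M+\Xi$ and $Z'=M+\Xi'$, where the rows of $M$ are the source means. The rows of $\Xi$ and $\Xi'$ are independent and centered, with sub-Gaussian norm at most $C/\sqrt\ell$. Define
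$$H=I_N-\frac{\mathbf 1\mathbf 1^\top}N,\qquad K=\frac{M^\top HM}N,\qquad\widehat K=\frac{Z^\top HZ'+Z'^\top HZ}{2N},\qquad\eta=\phi+\sqrt{\phi/\ell}.$$
Note that $\operatorname{tr}K\le1$. Let $\Pi$ project onto the column space of $HM$, which has dimension at most $d$. With probability at least $1-Ce^{-d}$,
$$\frac{\|\Xi^\top\mathbf 1\|}N\le C\sqrt\phi,\qquad\frac{\|\Pi\Xi\|}{\sqrt N}\le C\sqrt\phi,\qquad\frac{\|\Xi^\top\Xi'\|}N\le\frac C\ell\Big(\sqrt{\frac dN}+\frac dN\Big)\le C\eta,$$
and the first two bounds also hold for $\Xi'$. The first two follow from sub-Gaussian tails and the third from Bernstein's inequality, each with a union bound over nets of size at most $9^{2d}$.

Expanding $\widehat K$ gives, for every unit vector $v$,
$$|v^\top(\widehat K-K)v|\le C\sqrt{\phi\,v^\top Kv}+C\eta\le\tfrac12v^\top Kv+C\eta. \tag{12}$$
Let $S$ be spanned by $a$, the mean row of $Z$, and the top $\lceil1/\eta\rceil$ eigenvectors of $\widehat K$. By (12) and the trace bound, the remaining eigenvalues of $\widehat K$ are at most $C\eta$. Applying (12) again gives $v^\top Kv\le C\eta$ for every unit $v\perp S$. For such $v$, the mean row $\bar m$ of $M$ also satisfies $\langle v,\bar m\rangle^2\le C\phi$.

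If a fraction $\hat p$ of a set of numbers equals their mean plus $t$, their variance is at least $t^2\hat p/(1-\hat p)$. Apply this to the entries of $Mv$, with $\hat p$ the fraction of real documents. With high probability, $(1-\hat p)/\hat p\le2p_2/p_1$. Hence
$$\langle v,m^*\rangle^2\le2\langle v,\bar m\rangle^2+4\frac{p_2}{p_1}v^\top Kv\le C\Big(\phi+\frac{p_2}{p_1}\eta\Big)=C\mathcal R .$$
Since $\langle v,m^*\rangle=\kappa\langle v,w^*\rangle$, the lemma follows. ∎

**Lemma 8.** *Fix $k_0$ and $\varepsilon>0$. Given a subspace $S$ of dimension at most $k_0$, one can compute in polynomial time at most $J$ vectors such that, with high probability, one of them is within $\varepsilon$ of the projection $\theta^*$ of $w^*$ onto $S$.*

*Proof.* Assume $S\ne\{0\}$. Use the first sample of each document, and let $z$ be the projection of $x$ onto $S$. For the real source, $y-\langle\theta^*,z\rangle$ is a centered Gaussian of variance at most $2R^2$, independent of $z$.

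For a large constant $t$, condition on $t\le\|z\|\le2t$. The inputs are independent of the source, so the real source still has probability at least $p_1$. Let $\mathcal N$ be a $(1/t)$-net of the ball of radius $R$ in $S$. For $\theta\in\mathcal N$, define the event
$$A_\theta=\{|y-\langle\theta,z\rangle|\le\sqrt t\}.$$
Put $\gamma=\frac14\big(p_1-\frac1{J+1}\big)>0$. For sufficiently large $t\ge2/\varepsilon$, chosen independently of $d$, the following hold.

- A net point $\theta_0$ within $1/t$ of $\theta^*$ has $\mathbb P(A_{\theta_0})\ge p_1-\gamma$, since $|\langle\theta_0-\theta^*,z\rangle|\le2$.
- If $\|\theta-\theta'\|\ge\varepsilon/2$, then $\mathbb P(A_\theta\cap A_{\theta'})\le\gamma/J$. Indeed, on the intersection, the uniform direction $z/\|z\|$ has inner product at most $4/(\varepsilon\sqrt t)$ in absolute value with a fixed unit vector of $S$.

The size of the net and the probability of the conditioning event do not depend on $d$. With high probability, we can therefore estimate every $\mathbb P(A_\theta)$ within $\gamma$. Keep the points whose estimate is at least $p_1-2\gamma$, and return a maximal $(\varepsilon/2)$-separated subset. The point $\theta_0$ is kept, so some returned point is within $\varepsilon$ of $\theta^*$.

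Every kept point has $\mathbb P(A_\theta)\ge\frac1{J+1}+\gamma$. If $J+1$ points were returned, Bonferroni's inequality would give the union of their events probability at least
$$1+(J+1)\gamma-\binom{J+1}2\frac\gamma J>1,$$
which is impossible. ∎

*Proof of Theorem 3(a).* Apply Lemma 7 with $a=0$ and $\rho^2=2R^2$, followed by Lemma 8 with $\varepsilon=\sigma$. Since $R^2\mathcal R\le\sigma^2$, one of the resulting candidates $a$ satisfies $\|a-w^*\|^2+\sigma^2\le C_0\sigma^2$ for an absolute constant $C_0$.

On the third quarter of the documents, apply Lemma 7 to each candidate with $\rho^2=C_0\sigma^2$. The sum of the resulting subspaces has bounded dimension and lies within squared distance $C\sigma^2\mathcal R$ of $w^*$. Apply Lemma 8 to this sum with $\varepsilon^2=\sigma^2\mathcal R$. ∎

### D.2 Lower Bound

Rescale so that $\sigma=1$. Choose $M\ge e^{d/8}$ unit vectors $v_j$ at pairwise distance at least one. We construct instances with $w^*=\Delta v_j$, where $\Delta\le1\le R$. Let $\mathbb P_j$ be the law of all observations in instance $j$, and let $\mathbb P_0$ be their law when every label is independent $N(0,1)$ noise.

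Let $\mathcal E_j$ be the event that the list contains a point at distance less than $\Delta/2$ from $\Delta v_j$. At most $J$ of these events occur together, so $M^{-1}\sum_j\mathbb P_0(\mathcal E_j)\le J/M$. Fano's inequality gives
$$\frac1M\sum_j\mathbb P_j(\mathcal E_j)\le\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log(M/J)} .$$
The verified samples contribute $o(d)$ to the divergence. If the corpus contributes at most $d/32$, the right side is at most $1/4+o(1)$. Some instance then has $E_{test}\ge\Delta^2/4$ with probability at least $1/2$. It remains to achieve this with $\Delta^2\ge c\mathcal R$.

*Case 1: $\sqrt{\phi\ell}>p_2$.* Here $\mathcal R\le2\phi/p_1$. Let the generator have parameter zero and unit noise. By convexity, the corpus divergence is at most $np_1\Delta^2/2$. Take $\Delta^2=c\phi/p_1$.

*Case 2: $\sqrt{\phi\ell}\le p_2$.* Here $\mathcal R\le2(p_2/p_1)\sqrt{\phi/\ell}$. Take $\Delta^2=c(p_2/p_1)\sqrt{\phi/\ell}$, and give the generator parameter $-(p_1/p_2)\Delta v_j$ and unit noise. A document then has parameter $tv_j$, where
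$$\mathbb Et=0,\qquad\mathbb Et^2=\Delta^2p_1/p_2=c\sqrt{\phi/\ell}.$$
Both values of $t$ satisfy $\ell t^2\le c$. For the synthetic value, this follows from the case assumption. For the real value, it follows from the case assumption together with $p_1\ge1/2$, or from $\phi\ell\le p_1^2$.

For one sample, the likelihood ratios of the parameters $tv_j$ and $t'v_j$ have inner product $\mathbb E\,e^{tt'\langle v_j,x\rangle^2}=(1-2tt')^{-1/2}$ under the null. With $t,t'$ independent and $c\le1/4$, one document therefore has
$$1+\chi^2=\mathbb E(1-2tt')^{-\ell/2}\le1+\ell\,\mathbb E[tt']+C\ell^2\,\mathbb E[t^2t'^2]=1+Cc^2\phi\ell .$$
The $n/\ell$ documents have total divergence at most $Cc^2n\phi$. This is at most $d/32$ for small $c$ and large $d$. ∎

## E Remaining Proofs

*Proof of Proposition 1.* We use the following special case of the main theorem of Bruna et al. (2021), rescaled to standard Gaussian inputs. Let $v$ be a hidden uniform unit vector, and consider samples $(x,z)$ with
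$$x\sim N(0,I_d),\qquad z=t\bmod1,\qquad t=\sqrt d\,\langle v,x\rangle+\xi,\qquad\xi\sim N(0,d^{-2k}).$$
Suppose a polynomial-time algorithm distinguishes these, with constant advantage, from samples in which $z$ is uniform and independent of $x$. Then a quantum polynomial-time algorithm approximates worst-case lattice problems within polynomial factors.

Given $z\in[0,1)$, form $y$ by adding a uniform integer from $\{-d,\dots,d-1\}$. Whenever $t\in[-d,d)$, we have $y=t$ with conditional probability exactly $1/(2d)$. The event $t\notin[-d,d)$ has probability $e^{-\Omega(d)}$. So the law of $(x,y)$ is within $e^{-\Omega(d)}$ in total variation of a valid instance with $w^*=\sqrt d\,v$, whose generator outputs one of the other lifts of $z$.

Run the assumed algorithm, and estimate $\mathbb E\cos(2\pi(z-\langle a,x\rangle))$ on fresh samples for each returned $a$. If $\|a-w^*\|\le1/10$, this expectation equals $\exp(-2\pi^2(\|a-w^*\|^2+\sigma^2))$, which exceeds $1/2$ for large $d$. If $z$ is uniform and independent of $x$, it is zero for every $a$. This distinguishes the two cases. ∎

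*Smoothness of log-concave inputs.* An isotropic log-concave density $\pi$ is at least $e^{-Cd}\sup\pi$ on the ball of radius $1/9$ about the origin (Lovász and Vempala, 2007, Theorem 5.14). For $\|v\|\le1/9$ and $0\le t\le1/2$, log-concavity then gives
$$\pi((1-t)x+tv)\ge\pi(x)^{1-t}\pi(v)^t\ge e^{-Cdt}\pi(x).$$
Hence the density of $(1-t)x+tv$ is at most $e^{C'dt}\pi$, and its law is within $O(dt)$ of $\pi$ in total variation. Comparing $v$ with $0$ and using the triangle inequality gives $\mathrm{TV}(x,x+tv)=O(dt)$. Larger translations satisfy the bound trivially, so $\Lambda=O(d)$. ∎
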